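# Containment of Unit Balls of Convex Forms in Ellipsoids: A Sharp Approximate S-Lemma and a Conditional Separation of Convexity from SOS-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $g$ be a positive definite convex form of even degree $d\ge4$. We characterize containment of $\{g\le1\}$ in a centered ellipsoid by a matrix inequality for the Hessian of $g$ at one point, up to a factor $\kappa_d$ that is independent of the dimension. This factor is best possible for the characterization. It equals $3$ for quartics and has order $d\log d$. For fixed $d$, every factor above $\kappa_d$ is achieved in polynomial time and, under the planted clique hypothesis, no factor below $\kappa_d$ is. For SOS-convex forms, a sum of squares condition achieves $\sqrt3$ for quartics and $1.55\,d$ in general. So, under that hypothesis, approximate containment is strictly harder for convex forms than for SOS-convex forms, in degree four and in all large even degrees. We also give approximation results for centrally symmetric sets described by several convex polynomials, and for robust counterparts of uncertain convex forms.

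**Key words:** *set containment, convex forms, SOS-convex polynomials, approximate S-lemma, hardness of approximation.*

**Mathematics Subject Classification:** *90C22, 90C26, 14P10, 68Q17.*

## 1 Introduction

Set containment is a basic problem of computational convexity [12], and its dual characterizations are used in optimization and data classification [18]. Jeyakumar, Lee and Lee [15] treated sets described by SOS-convex polynomials $f,g_1,\dots,g_m$. They proved that a nonempty set $\{g_i\le0,\ i=1,\dots,m\}$ lies in $\{f>0\}$ exactly when $f+\sum_i\lambda_ig_i-\delta$ is a sum of squares for some $\lambda_i\ge0$ and $\delta>0$.

The outer set there is reverse convex, so the problem is one of convex minimization. This leaves two questions. What can be checked when the outer set is convex, for instance an ellipsoid? And does SOS-convexity make containment easier, or does it only supply a convenient certificate? Convexity is NP-hard to recognize [2] and differs from SOS-convexity [3]. Neither fact decides whether an algorithm that is *promised* convexity is at a disadvantage.

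Exact containment in an ellipsoid is intractable, so the aim is to find the best approximation factor. We measure it on the scale of the quadratic form, that is, of the squared radius. For an intersection of $m$ centered ellipsoids, semidefinite programming gives the factor $O(\log m)$ [20]; see also the approximate S-lemma of [6]. For $\ell_d$-balls and their sections the best factor is $\gamma_d^2=((d-1)!!)^{2/d}$, unless P = NP [9, 14, 17]. Bhattiprolu, Lee and Naor [7] obtained constant factors for norms of bounded type 2 constant, given an approximate separation oracle for an associated set of covariance matrices. They also showed that a membership oracle for the unit ball is not enough. We know of no earlier determination of the factor for general convex forms, even for quartics.

The results of this paper are as follows. Throughout, $d\ge4$ is even, and it is fixed in statements about running time.

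(i) In Section 2 we prove an approximate S-lemma for positive definite convex forms, with sharp constant $\kappa_d$. We show that $\kappa_4=3$ and $\kappa_d=\Theta(d\log d)$, and we achieve the factor $\kappa_d+\varepsilon$ in deterministic polynomial time. For SOS-convex forms we show that the sum of squares condition of [15] tests containment in a centered ellipsoid within the factor $\sqrt3$ if $d=4$, and $1.55\,d$ in general.

(ii) In Section 3 we prove that, under the planted clique hypothesis, $\kappa_d$ is the exact polynomial-time threshold for convex forms in every even degree $d\ge4$. Together with the NP-hardness theorem of [14], this gives the following thresholds under that hypothesis.

| | $d=4$ | $d\to\infty$ |
|---|---|---|
| SOS-convex forms | $\sqrt3$ | $\Theta(d)$ |
| convex forms | $3$ | $\Theta(d\log d)$ |

(iii) In Section 4 we obtain the factor $O_d(\log 2m)$ for bounded sets that are symmetric about the origin and are described by $m$ convex polynomials negative at the origin. We also treat convex forms under scenario, polytopic and restricted ellipsoidal uncertainty. The factors in that section are not claimed to be sharp.

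## 2 Approximate Set Containment Characterizations

We write $\|x\|$ for the Euclidean norm on $\mathbb R^n$, $\mathbb B$ for its unit ball, and $k=d/2$. The closed convex cone of sums of squares of degree at most $d$ is $\Sigma_d^2$. For a symmetric matrix $A$ put
$$E(A,r)=\{x:\langle x,Ax\rangle\le r\}.$$
This is an ellipsoid if $A\succ0$ and $r>0$, but we allow indefinite $A$.

A form is a homogeneous polynomial. A convex form $g$ of degree $d$ is nonnegative, and $g^{1/d}$ is the gauge of the symmetric convex set $K_g=\{g\le1\}$. So $g^{1/d}$ is a seminorm, and it is a norm when $g$ is positive definite (see [1]).

**Definition 2.1** (SOS-convexity [3]). A polynomial $g$ is SOS-convex if $g(x)-g(y)-\langle\nabla g(y),x-y\rangle$ is a sum of squares in $(x,y)$. Equivalently, $\langle y,\nabla^2g(x)y\rangle$ is a sum of squares in $(x,y)$.

**Definition 2.2** (The constant $\kappa_d$). Let
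$$\kappa_d=\max\Big\{\frac1d\,\frac{\partial^2b}{\partial t^2}(1,0):\ b(s,t)\text{ a convex binary form of degree }d,\ b(1,0)\le1,\ b(0,1)\le1\Big\}.$$

Feasible forms satisfy $0\le b\le(|s|+|t|)^d$, so the maximum is attained. The form $(s+t)^d$ shows that $\kappa_d\ge d-1$. Taking $b(s,t)=g(sy+tx)$ gives, for every convex form $g$ of degree $d$,
$$\langle x,\nabla^2g(y)x\rangle\le d\,\kappa_d\qquad(x,y\in K_g).\tag{2.1}$$

**Theorem 2.3** (Approximate S-lemma for convex forms). *Let $g$ be a positive definite convex form of degree $d$ and let $A$ be symmetric. Then each of the following statements implies the next:*

(i) $K_g\subset E(A,1)$;

(ii) *there is $y$ with $g(y)=1$ and $\frac1d\nabla^2g(y)-A\succeq0$;*

(iii) $K_g\subset E(A,\kappa_d)$.

*Proof.* [(i) ⇒ (ii)] If $A\preceq0$, any $y$ with $g(y)=1$ will do. Otherwise let $y$ maximize $\langle x,Ax\rangle$ on $K_g$. Then $g(y)=1$, and the maximum $q$ lies in $(0,1]$. By homogeneity, $\langle x,Ax\rangle-q\,g(x)^{2/d}$ is nonpositive, and it vanishes at $y$. Its Hessian at $y$ is therefore negative semidefinite, so
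$$A\preceq q\Big(\frac1d\nabla^2g(y)-\frac{d-2}{d^2}\nabla g(y)\nabla g(y)^T\Big)\preceq\frac1d\nabla^2g(y).$$

[(ii) ⇒ (iii)] This follows from (2.1). □

The next example shows that the constant cannot be reduced. It is also the basis of Section 3.

**Example 2.4.** Let $b$ be a maximizer in Definition 2.2. After averaging with $b(s,-t)$, we may assume that $b$ is even in each variable. Put $\tilde b(s,t)=b(s,t/\sqrt{\kappa_d})$.

We have $b(1,0)=1$, since otherwise replacing $s$ by $(1+\varepsilon)s$ would improve $b$. So the coefficients of $s^d$ and $s^{d-2}t^2$ in $\tilde b$ are $1$ and $k$, as they are in $(s^2+t^2)^k$. Hence there are real numbers $c_j$ with
$$\tilde b(s,t)=(s^2+t^2)^k+\sum_{j=2}^kc_j\,t^{2j}(s^2+t^2)^{k-j}.$$
For a unit vector $v\in\mathbb R^n$, $n\ge2$, define
$$g_v(x)=\tilde b\big(\|x-\langle v,x\rangle v\|,\langle v,x\rangle\big)=\|x\|^d+\sum_{j=2}^kc_j\langle v,x\rangle^{2j}\|x\|^{d-2j}.\tag{2.2}$$
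This form is convex, because $\tilde b$ is convex and nondecreasing in $s\ge0$. Rescaling $t$ shows as above that $b(0,1)=1$. So $g_v$ is positive definite and $g_v(v)=\kappa_d^{-k}$.

At a unit vector $y\perp v$, the forms $g_v$ and $\|x\|^d$ have the same value and the same Hessian. Thus (ii) holds with $A=I$. On the other hand, $\sqrt{\kappa_d}\,v\in K_{g_v}$.

For $d=4$, the next theorem shows that we may take $b=s^4+6s^2t^2+t^4$. This gives $g_v=\|x\|^4-\frac89\langle v,x\rangle^4$.

We now estimate $\kappa_d$. The quartic case is one of El Khadir's generalized Cauchy–Schwarz inequalities [10]. The order $d\log d$ is known for Markov constants of arbitrary forms on real normed spaces [21], and our upper bound follows the potential-theoretic argument used there. The lower bound requires a form that is itself convex.

**Theorem 2.5** (Size of the constant). *We have $\kappa_4=3$. There are absolute constants $c,C>0$ such that $c\,d\log d\le\kappa_d\le C\,d\log d$ for all even $d\ge4$.*

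*Proof.* [Quartics] Let $T$ be the symmetric multilinear form of a quartic form $g$. Then
$$g(x)+g(y)-2T(x,x,y,y)=\tfrac1{12}\langle x-y,\nabla^2g(x+y)(x-y)\rangle.\tag{2.3}$$
If $g$ is convex and $x,y\in K_g$, it follows that $\langle x,\nabla^2g(y)x\rangle=12\,T(x,x,y,y)\le12$. So $\kappa_4\le3$, and equality holds because $\kappa_d\ge d-1$.

[Upper bound] Let $b$ be a maximizer, and put $p(t)=b(1,t)$ and $f=p'/d$. The function $p^{1/d}$ is $1$-Lipschitz and at most $1+|t|$. Hence $|f(t)|\le(1+|t|)^d$ on $\mathbb R$.

Let $\zeta$ be a standard Cauchy variable. For $\beta>0$ we have $\mathbb P(\beta|\zeta|>s)\le\min(1,\beta/s)$, and so
$$\mathbb E\log(1+\beta|\zeta|)\le\beta+\int_\beta^\infty\frac{\beta\,ds}{s(1+s)}=\beta+\beta\log(1+1/\beta).$$
Take $\beta=1/(d\log d)$. For complex $z$ with $|z|=\beta$, Poisson's inequality for the polynomial $f$ gives
$$\log|f(z)|\le\mathbb E\log|f(\operatorname{Re}z+\zeta\operatorname{Im}z)|\le d\beta\big(2+\log(1+1/\beta)\big)\le4.$$
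By Cauchy's estimate, $\kappa_d=f'(0)\le e^4d\log d$.

[Lower bound] Since $\kappa_d\ge d-1$, we may assume $d\ge20$. Put
$$M=\Big\lfloor\frac{d-4}8\Big\rfloor,\qquad\omega=M\sum_{j=1}^M\frac1j,\qquad\Psi(t)=\prod_{j=1}^M\Big(1+\frac{\mathrm iMt}j\Big).$$
For $t\ge0$ we have $\log|\Psi(t)|^2\le M\int_0^1\log(1+t^2/s^2)\,ds$. This integral vanishes at $t=0$, and its derivative in $t$ is
$$\int_0^1\frac{2t\,ds}{s^2+t^2}\le\int_0^1\frac{4t\,ds}{(s+t)^2}=\frac4{1+t}.$$
Therefore $|\Psi(t)|^2\le(1+t)^{4M}\le(1+t)^{k-2}$. The argument of $\Psi(t)$ is $\sum_j\arctan(Mt/j)\in[0,\omega t]$, so $|\operatorname{Im}\Psi(t)|\le|\Psi(t)|\min(1,\omega t)$.

Let $r$ be the even polynomial determined by
$$r(0)=r'(0)=0,\qquad r''(t)=\frac d{200\,\omega}\Big(\frac{\operatorname{Im}\Psi(t)}t\Big)^2.$$
Then $\deg r\le2M<d$, $r\ge0$, $r''\ge0$ and $r''(0)=d\omega/200$. Since $\int_0^\infty\min(\omega^2,s^{-2})\,ds=2\omega$,
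$$0\le r'(t)\le\frac d{100}(1+t)^{k-2}\qquad(t\ge0).$$

Next let $P(t)=\sum_a(1+at)^d$, where $a$ runs over $\{\pm1,\pm\frac12\}$. By Lagrange's identity,
$$PP''-\Big(1-\frac1d\Big)P'^2=d(d-1)\sum_{a<a'}(a-a')^2(1+at)^{d-2}(1+a't)^{d-2}.$$
For $t\ge0$, keep only the pair $(\frac12,1)$ and use $(1+t/2)^2\ge1+t$. The right side is then at least $\frac{d^2}8(1+t)^{3k-3}$. Since $|P'|\le4d(1+t)^{d-1}$, we also have
$$2|P'|r'+r'^2\le(0.08+0.0001)\,d^2(1+t)^{3k-3}.$$
So $p=P+r$ satisfies $pp''\ge PP''\ge(1-1/d)p'^2$ for $t\ge0$. As $p$ is even and positive, $p^{1/d}$ is convex on $\mathbb R$.

Put $b(s,t)=s^dp(t/s)$. On each half-plane $\pm s>0$, the function $b^{1/d}$ is a perspective of $p^{1/d}$, so $b$ is convex there. By continuity of the Hessian, $b$ is convex on $\mathbb R^2$. Finally, $b(1,0)=4$ and $b(0,1)\le4$. Thus $b/4$ is feasible, and
$$\kappa_d\ge\frac{r''(0)}{4d}\ge\frac{M\log M}{800}.\qquad\square$$

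We turn to computation. All data are rational. A bounded set is given together with a number $R\ge1$ such that it lies in $R\mathbb B$.

**Definition 2.6** (Testing within a factor). An algorithm tests containment within the factor $r$ for a class of sets $K$ if, given $K$ from the class and a symmetric matrix $A$, it accepts when $K\subset E(A,1)$ and rejects when $K\not\subset E(A,r)$. Membership of $K$ in the class is promised.

It suffices to find $y\in K$ with $\max_{x\in K}\langle x,Ax\rangle\le r\langle y,Ay\rangle$, and to accept when $\langle y,Ay\rangle\le1$. We find $y$ by moving along directions of positive curvature. Related second-order arguments were used for other problems in [19, 22].

Let $N$ be a nonzero seminorm that is $C^3$ where it is positive. For $p\ge2$ put
$$S_p(N)=\sup\tfrac1pD^2(N^p)(y)[x,x],\qquad\Lambda(N)=\max_{1\le j\le3}\sup|D^jN(y)[x,\dots,x]|,$$
where both suprema are over $N(y)=1$ and $N(x)\le1$. At such points $\frac1pD^2(N^p)=D^2N+(p-1)(DN)^2$ and $|DN(y)[x]|\le1$. Hence
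$$S_p(N)\le S_{p'}(N)\le S_p(N)+p'-p\qquad(2\le p\le p').\tag{2.4}$$

**Lemma 2.7.** *Let $g\ne0$ be an even convex polynomial of degree at most $d$ with $g(0)=0$, and let $N$ be the gauge of $\{g\le1\}$. Then $N$ is analytic where it is positive, and $\Lambda(N)$ is bounded in terms of $d$ alone.*

*Proof.* If $N(y)=1$, then $\langle\nabla g(y),y\rangle\ge g(y)=1$ by convexity. So the implicit function theorem applies to $g(z/N(z))=1$.

Let $N(x)\le1$. The polynomial $\gamma(a,s)=g(ay+sx)$ takes values in $[0,1]$ for $|a|+|s|\le1$. Its coefficients are therefore bounded in terms of $d$. The function $\phi(s)=N(y+sx)$ solves $\gamma(1/\phi,s/\phi)=1$ near $s=0$, and $\partial_a\gamma(1,0)\ge1$. Differentiating three times at $s=0$ gives the bound. □

**Lemma 2.8** (Local search). *Let $N$ be a norm that is $C^3$ off the origin, with unit ball $K$ satisfying $R^{-1}\mathbb B\subset K\subset R\mathbb B$. Suppose that $N$ and its first two derivatives can be evaluated to any prescribed number of bits in polynomial time. Given $A$, $\varepsilon\in(0,1)$ and $\Lambda\ge\Lambda(N)$, one can find $y\in K$ with*
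$$\max_{x\in K}\langle x,Ax\rangle\le(S_2(N)+\varepsilon)\langle y,Ay\rangle$$
*in deterministic time polynomial in the input size, $\log R$, $\Lambda$ and $1/\varepsilon$.*

*Proof.* If $A\preceq0$, take $y=0$. Otherwise compute an approximate Löwner–John ellipsoid of $K$ [13, Section 4.6]. After a linear change of variables, $N(x)\le\|x\|\le\rho N(x)$ with $\rho$ polynomial in $n$. The numbers $S_2(N)$ and $\Lambda(N)$ do not change. Scale $A$ so that $\frac12\le\lambda_{\max}(A)\le1$, and put
$$q(y)=\frac{\langle y,Ay\rangle}{N(y)^2},\qquad H(y)=\tfrac12\nabla^2(N^2)(y),\qquad\delta=\frac\varepsilon{16\rho^2},\qquad s=\frac\delta{6\rho^2\Lambda}.$$
We always have $q\le\rho^2$. An approximate top eigenvector of $A$ gives a starting point with $q\ge\frac14$.

Let $y$ be the current point, scaled so that $N(y)=1$, and let $q=q(y)$. An approximate eigenvalue computation either certifies $A-qH(y)\preceq2\delta I$ or finds a unit vector $w$ with $\langle w,(A-qH(y))w\rangle\ge\delta$.

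In the first case we stop, since for $x\in K$
$$\langle x,Ax\rangle\le qS_2(N)+2\delta\rho^2\le q\,(S_2(N)+\varepsilon/2).$$

In the second case put $\Phi(x)=\langle x,Ax\rangle-qN(x)^2$, so that $\Phi(y)=0$. On the segment $[y-sw,y+sw]$ we have $\frac12\le N\le\frac32$, and hence $|D^3(N^2)[w,w,w]|\le16\Lambda$. By Taylor's formula,
$$\tfrac12\big(\Phi(y+sw)+\Phi(y-sw)\big)\ge s^2\delta-3\rho^2\Lambda s^3=\tfrac12s^2\delta.$$
So moving to one of the points $y\pm sw$ increases $q$ by at least $\frac29s^2\delta$. The number of steps is therefore polynomial.

Near $\partial K$, the function $q$ has Lipschitz constant $O(\rho^2\|A\|)$. Thus all computations can be rounded to a fixed polynomial number of bits at the cost of half the gain per step. The remaining $\varepsilon/2$ covers rounding the last point into $K$. □

**Corollary 2.9** (Testing containment for convex forms). *For each $\varepsilon>0$, containment can be tested within the factor $\kappa_d+\varepsilon$ in deterministic polynomial time for the sets $K_g$, where $g$ is a positive definite convex form of degree $d$.*

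*Proof.* Let $N=g^{1/d}$. By (2.1) and (2.4), $S_2(N)\le S_d(N)\le\kappa_d$. The size of the coefficients of $g$ gives a ball inside $K_g$. Now apply Lemmas 2.7 and 2.8. □

For SOS-convex forms there is a second test. Statement (ii) below has the shape of the certificates in [15], although $\sigma_d-\langle x,Ax\rangle$ need not be convex. The proof uses Gaussian rounding, as in [9, 17]. Put $\sigma_4=\sqrt3$, and $\sigma_d=d\cosh1<1.55\,d$ for $d\ge6$.

**Theorem 2.10** (Sum of squares characterization for SOS-convex forms). *Let $g$ be a positive definite SOS-convex form of degree $d$ and let $A$ be symmetric. Then each of the following statements implies the next:*

(i) $K_g\subset E(A,1)$;

(ii) $\sigma_d-\langle x,Ax\rangle+\dfrac{\sigma_d}k\,(g-1)\in\Sigma_d^2$;

(iii) $K_g\subset E(A,\sigma_d)$.

*Moreover, for each $\varepsilon>0$, containment can be tested for these sets within the factor $\sigma_d+\varepsilon$ in deterministic polynomial time.*

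*Proof.* [(ii) ⇒ (iii)] Evaluate at a point of $K_g$.

[(i) ⇒ (ii)] Let $L$ be a linear functional on polynomials of degree at most $d$, with $L(1)=1$ and $L\ge0$ on $\Sigma_d^2$. Let $\xi$ be a centered Gaussian vector with covariance $L(xx^T)$. We claim that
$$\mathbb E\,g(\xi)\le\sigma_d^k\,L(g).\tag{2.5}$$

Averaging $L$ over $x\mapsto\pm x$ changes neither side, so assume that $L$ vanishes on odd polynomials. Let $L^{\otimes m}$ be the product functional on polynomials of total degree at most $d$ in $m$ vectors $x_1,\dots,x_m$. It is nonnegative on squares, because its moment matrix is a principal submatrix of a Kronecker power of that of $L$. Let $T$ be the symmetric multilinear form of $g$.

If $d=4$, the polynomial (2.3) is a sum of squares. By Wick's formula,
$$\mathbb E\,g(\xi)=3\,L^{\otimes2}\big(T(x_1,x_1,x_2,x_2)\big)\le3L(g).$$

For general $d$, put $F(m)=L^{\otimes m}(g(x_1+\dots+x_m))$, with $F(0)=0$. Taking $y=0$ in Definition 2.1 shows that $g$ is a sum of squares. Taking $x=x_i$ and $y=\frac1m\sum_jx_j$, and summing over $i$, shows that $m^{d-1}\sum_ig(x_i)-g(\sum_ix_i)$ is one too. Hence
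$$0\le F(m)\le m^dL(g).$$

Expand $g(\sum_ix_i)=\sum T(x_{i_1},\dots,x_{i_d})$, and group the terms by the partition of $\{1,\dots,d\}$ into positions with equal indices. A partition with an odd block contributes zero to $F(m)$. A partition with $j$ blocks contributes a constant times $m(m-1)\cdots(m-j+1)$. So $F$ is a polynomial of degree at most $k$. Its coefficient of $m^k$ is the sum over pairings, which is $\mathbb E\,g(\xi)$ by Wick's formula. Taking the $k$-th difference gives
$$k!\,\mathbb E\,g(\xi)=\sum_{j=0}^k(-1)^j\binom kjF(k-j)\le L(g)\,k^{2k}\sum_{j=0}^k\binom kje^{-2j}=L(g)\,k^{2k}(1+e^{-2})^k.$$
Since $k!\ge(k/e)^k$, this proves (2.5).

By (i) and homogeneity, $\langle x,Ax\rangle\le g(x)^{1/k}$ for all $x$. Therefore
$$L(\langle x,Ax\rangle)=\mathbb E\langle\xi,A\xi\rangle\le(\mathbb E\,g(\xi))^{1/k}\le\sigma_dL(g)^{1/k}\le\sigma_d+\frac{\sigma_d}k(L(g)-1).\tag{2.6}$$
Positive multiples of such functionals $L$ are dense in the dual cone of $\Sigma_d^2$, as one sees by adding a small multiple of evaluation at $0$. Since $\Sigma_d^2$ is closed, (ii) follows.

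For the last assertion, maximize $L(\langle x,Ax\rangle)$ over these functionals, subject to $L(g)\le1$ and $|L(x^\alpha)|\le R^d$. The feasible set is bounded. It contains a ball, whose radius has polynomial bit size, about the moments of a small centered Gaussian. So the ellipsoid method [13] finds the optimal value within $\varepsilon/3$ in polynomial time. Point evaluations show that this value is at least $\max_{K_g}\langle x,Ax\rangle$. By (2.6), it is at most $\sigma_d$ when (i) holds. We accept when the computed value is at most $\sigma_d+\varepsilon/2$. □

## 3 Hardness of Approximate Set Containment

In this section we show that the local search of Section 2 is optimal for convex forms under the following assumption. It is a special case of the planted clique conjecture, which concerns cliques of size $n^\alpha$ for every $\alpha<1/2$; see [5] for background and evidence.

**Planted clique hypothesis.** Let $\nu=\lceil n^{2/5}\rceil$. In the *null model* a graph is drawn from $G(n,\frac12)$. In the *planted model* a clique is then added on a uniformly random set $C$ of $\nu$ vertices. No randomized polynomial-time algorithm distinguishes the two models with both error probabilities tending to zero.

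The point of (2.2) is that it has no term with $j=1$. A quadratic form close to $\langle v,x\rangle^2$ would reveal $v$ as an eigenvector. We shall see that all higher even powers of $\langle v,x\rangle$ can be approximated without knowing $v$.

For a form $f$, write $\|f\|=\max_{\|x\|=1}|f(x)|$. By Banach's theorem [4], $\|f\|$ is also the norm of the symmetric multilinear form of $f$. So if $\deg f=j$ and $\|x\|=1$, then
$$\|\nabla f(x)\|\le j\|f\|,\qquad\|\nabla^2f(x)\|\le j(j-1)\|f\|.\tag{3.1}$$

For a graph on $n$ vertices, let $Z_{ij}=1$ on edges, $Z_{ij}=-1$ on non-edges, and $Z_{ii}=0$. Put
$$T_Z(x,y,z)=\sum_{i,j,l}Z_{ij}Z_{jl}Z_{li}\,x_iy_jz_l.$$
Below, "with high probability" means with probability tending to one as $n\to\infty$. We use the following theorem of Frieze and Kannan.

**Lemma 3.1** ([11]; see also [8]). *In the null model, with high probability, $|T_Z(x,y,z)|=O(\sqrt n\log^4n)$ uniformly over unit vectors $x,y,z$.*

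**Lemma 3.2.** *Let $h(x)=\nu^{-3/2}T_Z(x,x,x)$. Put $v=0$ in the null model and $v=\nu^{-1/2}\mathbf 1_C$ in the planted model. In both models, with high probability,*
$$\|h-\langle v,\cdot\rangle^3\|=O(n^{-1/10}\log^4n).$$

*Proof.* The null case is Lemma 3.1. In the planted case, write a unit vector as $x=u+w$, with $u$ supported on $C$ and $w$ supported off $C$. Then
$$T_Z(x,x,x)=T_Z(u,u,u)+3T_Z(u,u,w)+3T_Z(u,w,w)+T_Z(w,w,w).$$

The last two terms involve no edge inside $C$. They are $O(\sqrt n\log^4n)$ by Lemma 3.1, applied to the graph before planting. The first term is
$$\Big(\sum u_i\Big)^3-3\|u\|^2\sum u_i+2\sum u_i^3=\nu^{3/2}\langle v,x\rangle^3+O(\sqrt\nu).$$

For the second term, let $B=(Z_{li})_{l\notin C,\,i\in C}$. Its entries are independent random signs, and
$$|T_Z(u,u,w)|=\Big|\sum_{l\notin C}w_l\big((Bu)_l^2-\|u\|^2\big)\Big|\le\|Bu\|_4^2+\sqrt n.$$
Fix a unit vector $a\in\mathbb R^C$. The function $B\mapsto\|Ba\|_4$ is convex and $1$-Lipschitz in the Frobenius norm. Its mean is at most $(3n)^{1/4}$, so its median is at most $2(3n)^{1/4}$. By Talagrand's inequality [23], such a function exceeds its median by $t$ with probability at most $4e^{-t^2/16}$.

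Take $t=8\sqrt\nu$ and a union bound over a $\frac12$-net of the unit sphere of $\mathbb R^C$ with at most $5^\nu$ points. With high probability,
$$\max_{\|a\|\le1}\|Ba\|_4\le4(3n)^{1/4}+16\sqrt\nu.$$
So the second term is $O(\sqrt n+\nu)$. Dividing by $\nu^{3/2}\ge n^{3/5}$ completes the proof. □

**Theorem 3.3** (Optimality of $\kappa_d$). *Assume the planted clique hypothesis. Let $d\ge4$ be even and let $1\le r<\kappa_d$. Then no randomized polynomial-time algorithm with bounded error tests containment within the factor $r$ for the sets $K_g$, where $g$ is a positive definite convex form of degree $d$. This holds even if $A=I$ and $\nabla^2g(x)\succ0$ for all $x\ne0$.*

*Proof.* Let $c_j$ and $g_v$ be as in (2.2), and put $g_0=\|x\|^d$. Fix rational numbers $\eta\in(0,1)$ and $c_2',\dots,c_k'$ with
$$(\kappa_d^{-k}+2\eta)^{-1/k}>r,\qquad\sum_j|c_j-c_j'|\le\frac\eta{2d}.$$

Given a graph, form the cubic $h$ of Lemma 3.2 and put
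$$H_2=\tfrac19\|\nabla h(x)\|^2,\qquad H_3=h(x)^2,\qquad H_j=H_2H_{j-2}\quad(4\le j\le k).$$
Each $H_j$ is a form of degree $2j$ with rational coefficients. The form
$$g(x)=(1+\eta)\|x\|^d+\sum_{j=2}^kc_j'H_j(x)\|x\|^{d-2j}$$
can be written down in polynomial time.

The following holds in both models with high probability. By Lemma 3.2 and (3.1), uniformly on the unit sphere,
$$h(x)=\langle v,x\rangle^3+o(1),\qquad\tfrac13\nabla h(x)=\langle v,x\rangle^2v+o(1).$$
Since $v$ is zero or a unit vector, $\|H_j-\langle v,\cdot\rangle^{2j}\|=o(1)$ for $2\le j\le k$. Thus, for large $n$,
$$g=g_v+\eta\|x\|^d+f,\qquad\|f\|\le\eta/d.$$
The form $g_v$ is convex. On the unit sphere, $\nabla^2\|x\|^d\succeq dI$, and (3.1) gives $\nabla^2f\succeq-(d-1)\eta I$. Hence $\nabla^2g\succeq\eta I$ there, so $g$ is convex. Also $g\ge g_v+\frac\eta2\|x\|^d$, so $K_g\subset(2/\eta)\mathbb B$. All the promises therefore hold.

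In the null model $g\ge\|x\|^d$, and so $K_g\subset E(I,1)$. In the planted model $g(v)\le\kappa_d^{-k}+2\eta$. The point $g(v)^{-1/d}v$ then lies in $K_g$ and has squared norm greater than $r$, so $K_g\not\subset E(I,r)$.

A test within the factor $r$, repeated to reduce its error and stopped at its time bound, would thus distinguish the two models. □

Define the *threshold* of a class of sets as the infimum of the factors $r\ge1$ within which containment can be tested in randomized polynomial time.

**Corollary 3.4** (Convexity versus SOS-convexity). *Assume the planted clique hypothesis, and consider the sets $K_g$ for positive definite forms $g$ of even degree $d\ge4$.*

(i) *The threshold for convex forms is exactly $\kappa_d$.*

(ii) *The threshold for SOS-convex forms lies between $\gamma_d^2=((d-1)!!)^{2/d}$ and $\sigma_d$.*

*In particular, the two thresholds are $3$ and $\sqrt3$ for $d=4$, and their ratio is $\Theta(\log d)$ as $d\to\infty$.*

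*Proof.* Part (i) combines Corollary 2.9 and Theorem 3.3. The upper bound in (ii) is Theorem 2.10.

For the lower bound we use the theorem of Guruswami, Raghavendra, Saket and Wu [14] on $\ell_d$ subspace approximation by hyperplanes. It states that approximating $\min_{\|x\|=1}\|Bx\|_d$, for a given matrix $B$, within any factor below $\gamma_d$ is NP-hard. We may assume that $B$ is injective, since otherwise the minimum is zero. Then $g=\|Bx\|_d^d$ is positive definite and SOS-convex, and the least singular value of $B$ provides a radius $R$. Binary search over $A=tI$ turns a test within a factor $r<\gamma_d^2$ into such an approximation. This would give NP ⊂ BPP, which contradicts the hypothesis.

The last assertion follows from Theorem 2.5, since $\gamma_4^2=\sqrt3$ and $\gamma_d^2\sim d/e$. □

## 4 Systems of Inequalities and Robust Set Containment

We now allow several constraints and uncertain data. Both extensions rest on the following observation, in which zero seminorms are discarded.

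**Lemma 4.1.** *Let $p\ge4$, let $N_1,\dots,N_m$ be seminorms that are $C^3$ where positive and have $\Lambda(N_i)\le\Lambda$, and put $N=(\sum_iN_i^p)^{1/p}$. Then $N$ is $C^3$ where positive, $S_p(N)\le\max_iS_p(N_i)$, and $\Lambda(N)$ is bounded by a polynomial in $p$ and $\Lambda$.*

*Proof.* By homogeneity and the chain rule,
$$|D^j(N_i^p)(y)[x,\dots,x]|\le C_j\,N_i(y)^{p-j}N_i(x)^j\qquad(j\le3),$$
where each $C_j$ is bounded by a polynomial in $p$ and $\Lambda$, and we may take $C_2=p\max_iS_p(N_i)$. Since $p\ge4$, these bounds show that $N_i^p$ is also $C^3$ across $\{N_i=0\}$. By Hölder's inequality, $\sum_iN_i(y)^{p-j}N_i(x)^j\le N(y)^{p-j}N(x)^j$. So $N^p$ satisfies the same bounds. The case $j=2$ gives the bound on $S_p(N)$, and the chain rule gives the bound on $\Lambda(N)$. □

The next theorem extends the logarithmic bound of [20] from centered convex quadratics to convex polynomials.

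**Theorem 4.2** (Containment of symmetric convex semialgebraic sets). *Let $\varepsilon>0$. For bounded sets $K$ of the following kinds, containment can be tested in deterministic polynomial time.*

(i) *If $K=\{g_i\le1,\ i=1,\dots,m\}$ with convex forms $g_i$ of degree $d$, the factor is $e(\kappa_d+2\log m)+\varepsilon$.*

(ii) *If $K=\{g_i\le0,\ i=1,\dots,m\}$ with convex polynomials $g_i$ of degree at most $d$, where $K=-K$ and all $g_i(0)<0$, the factor is $O_d(\log2m)$.*

*Proof.* (i) Put $N_i=g_i^{1/d}$ and $p=d+\lfloor2\log m\rfloor$, and let $N$ be as in Lemma 4.1. Since $m^{1/p}\le\sqrt e$,
$$\{N\le1\}\subset K\subset\sqrt e\,\{N\le1\}.$$
By (2.1), (2.4) and Lemma 4.1, $S_2(N)\le\kappa_d+p-d$. Now apply Lemma 2.8.

(ii) Normalize so that $g_i(0)=-1$, and put
$$G_i=g_i+1,\qquad u_i(x)=\tfrac12\big(G_i(x)+G_i(-x)\big),\qquad\ell_i(x)=\langle\nabla G_i(0),x\rangle.$$
Let $K'=\{u_i\le1,\ \ell_i^2\le1,\ i=1,\dots,m\}$. Convexity gives $\pm\ell_i(x)\le G_i(\pm x)$, and so $K\subset K'$. It also gives $G_i\le2u_i+\ell_i$ and $u_i(x/3)\le u_i(x)/3$, and so $K'\subset3K$.

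Lemma 2.7 applies to the $2m$ even convex polynomials that define $K'$. Their gauges can be evaluated by bisection, and the derivatives by implicit differentiation. Combine these gauges as in (i), with $p=4+\lfloor2\log2m\rfloor$. Then $S_2(N)\le p+O_d(1)$, and Lemma 2.8 gives the factor $9e\,(p+O_d(1))$. □

Finally, consider an uncertain constraint $g(x,v)\le1$ with $v\in\mathcal V$. As in [15], its robust counterpart is
$$\bar K=\{x:g(x,v)\le1\ \text{ for all }v\in\mathcal V\}.$$
The second uncertainty set below is of the restricted ellipsoidal type studied in [16].

**Corollary 4.3** (Robust containment). *Let $\varepsilon>0$ and assume that $\bar K$ is bounded. In the following cases containment of $\bar K$ can be tested in deterministic polynomial time.*

(i) *Let $g(\cdot,v^1),\dots,g(\cdot,v^s)$ be convex forms of degree $d$. Suppose that $\mathcal V=\{v^1,\dots,v^s\}$, or that $\mathcal V$ is the convex hull of these points and $g$ is affine in $v$. The factor is $e(\kappa_d+2\log s)+\varepsilon$.*

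(ii) *Let $g(\cdot,v)=g_0+\sum_{j=1}^sv_jg_j$ with convex forms $g_j$ of degree $d$, and let $\mathcal V=\{v\in\mathbb R^s_+:\|v\|\le1\}$. The factor is $\kappa_d+d+\varepsilon$, independently of $n$ and $s$.*

*Proof.* In case (i), $\bar K=\{g(\cdot,v^j)\le1,\ j=1,\dots,s\}$, so Theorem 4.2(i) applies.

In case (ii), the forms $g_j$ are nonnegative. So $\bar K$ is the unit ball of
$$N=(g_0+M^d)^{1/d},\qquad\text{where }M=\Big(\sum_{j=1}^sg_j^2\Big)^{1/(2d)}.$$
By (2.4) and Lemma 4.1 with $p=2d$, we have $S_d(M)\le S_{2d}(M)\le\kappa_d+d$. Lemma 4.1 with $p=d$ then gives $S_2(N)\le S_d(N)\le\kappa_d+d$, and it bounds $\Lambda(N)$ in terms of $d$. The conclusion follows from Lemma 2.8. □
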